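# A sharp iteration bound for the computation of enclosures with AdEnA

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nondominated set of an optimization problem with $m\ge 2$ continuous objectives and a compact feasible set can be covered by a union of boxes, called an enclosure. The algorithm AdEnA of Eichfelder and Warnow computes an enclosure of width at most $\varepsilon$. Each of its iterations visits all lower bounds present at the start of that iteration, and the known analysis allows $O(\varepsilon^{-m})$ iterations. We reduce this to $(m-1+o(1))\Delta/\varepsilon$ for fixed $m$ and $\Delta/\varepsilon\to\infty$, where $\Delta$ is the longest edge of the initial boxes that need refinement. The constant $m-1$ is optimal if warm starts are admitted. For a single initial box, the worst case is still of order $\Delta/\varepsilon$ for every $m\ge3$, whereas it is $\lceil\log_2(\Delta/\varepsilon)\rceil$ for $m=2$. We also give two modifications that keep one subproblem per lower bound and need, for fixed $m$, only polylogarithmically and logarithmically many iterations.

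**Key Words:** multi-objective optimization, enclosure, local upper bounds, iteration complexity, warm start

**Mathematics subject classifications (MSC 2020):** 90C26, 90C29, 90C60

## 1 Introduction

When several conflicting objectives are minimized, the optimal values form a set, the nondominated set, which usually has to be approximated. We study problems

$$\min_x\ f(x)\quad\text{s.t.}\quad x\in S \tag{MOP}$$

with a continuous function $f\colon\mathbb R^n\to\mathbb R^m$, $m\ge2$, and a nonempty compact set $S\subseteq\mathbb R^n$. An enclosure, introduced in [3], confines the nondominated set between a set of lower bounds and a set of upper bounds. Its quality is measured by its width, which is related to other quality measures in [14].

The algorithm BAMOP [4] computes enclosures with the local upper bounds of [7]. An iteration loops over pairs of lower and upper bounds, and a halving property [4, Theorem 4.2] leads to logarithmically many iterations. Its successor AdEnA [5] selects just one upper bound for each lower bound, namely one that maximizes the shortest edge of the resulting box. The same notion of box size appears in [1]. AdEnA also admits warm starts, that is, initial enclosures with several boxes.

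The guarantee for AdEnA is much weaker than that for BAMOP. By [5, Theorem 5.2], every iteration removes a volume of at least $(\varepsilon/2)^m$ from the enclosure. For an initial enclosure $B$, the number $K$ of iterations therefore satisfies

$$K\le 2^m\operatorname{vol}(B)/\varepsilon^m. \tag{1.1}$$

The recent survey [2] relies on the same argument, and we know of no better bound.

In this paper we determine the worst case. Let $R=\Delta/\varepsilon$, where $\Delta$ is the longest edge of the initial boxes whose shortest edge exceeds $\varepsilon$. If $B$ is a cube, then (1.1) reads $K\le(2R)^m$. We prove the following.

- Every run satisfies $K\le mR^2$. For fixed $m$ and $R\to\infty$, it satisfies $K\le(m-1)R+o(R)$ (Theorem 4.3 and Corollary 4.4).
- For all $m\ge2$ and $R>1$, some warm-started instance needs more than $(m-1)(R-2)$ iterations (Theorem 5.1).
- For a single initial box, the worst case is $\Theta(R)$ for each fixed $m\ge3$ and $\lceil\log_2R\rceil$ for $m=2$ (Theorem 5.3 and Proposition 5.4).
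- Selecting a box of largest volume gives $K\le\lceil m\log_2R\rceil^m$. A search direction defined by volume quantiles gives $K\le\lceil(m+1)\ln(\operatorname{vol}(B)/\varepsilon^m)\rceil$ (Theorems 6.1 and 6.2).

Like (1.1), these results count complete passes through the lower bound set. Counting individual oracle calls, as done for other methods in [10, 13], is a different question that we do not address.

Section 2 fixes the notation, and Section 3 recalls AdEnA. The new bound is proved in Section 4, and Section 5 shows that it is sharp. The two modifications are the subject of Section 6.

## 2 Notations and Definitions

We write $[m]=\{1,\dots,m\}$, $e$ for an all-ones vector and $e^i$ for the $i$-th unit vector. Inequalities between vectors hold in each component. We say that $y$ is *below* $v$ if $y\le v$, and *strictly below* $v$ if $y<v$. Thus $y\not<v$ means $y_i\ge v_i$ for some $i$. Closed and open boxes are written $[l,u]$ and $(l,u)$, and

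$$s(l,u):=\min_{i\in[m]}(u_i-l_i).$$

The vector $u_{-i}$ arises from $u$ by deleting component $i$, and $(\alpha,u_{-i})$ by replacing it with $\alpha$. A set is *stable* if none of its points is below another one. The *nondominated set* $\mathcal N$ of (MOP) consists of the minimal elements of $f(S)$.

**Definition 2.1** *For finite sets $L,U\subseteq\mathbb R^m$ let $\mathcal A(L,U):=(L+\mathbb R^m_+)\cap(U-\mathbb R^m_+)$. If this set contains $\mathcal N$, it is called an enclosure, and its width is*
$$w(\mathcal A(L,U)):=\max\{s(l,u)\mid l\in L,\ u\in U\}.$$

Throughout, we work under [5, Assumption 4.3] and exclude the case in which no iteration is needed.

**Assumption 2.2** *The sets $L',U'\subseteq\mathbb R^m$ are finite and stable, and $B:=\mathcal A(L',U')$ satisfies $\mathcal N\subseteq\operatorname{int}(B)$ and $w(B)>\varepsilon>0$.*

We set
$$\Delta:=\max\{\|u-l\|_\infty\mid l\in L',\ u\in U',\ s(l,u)>\varepsilon\},\qquad R:=\Delta/\varepsilon>1.$$
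A *cold start* is the special case $L'=\{z\}$, $U'=\{Z\}$ with $f(S)\subseteq(z,Z)$.

## 3 Local bounds and the Advanced Enclosure Algorithm

AdEnA updates its bounds with [7, Algorithm 3], see also [5, Algorithms 1 and 2]. For a set $U$ and a point $y$ let

$$A=\{u\in U\mid y<u\},\qquad P_i=\{(y_i,u_{-i})\mid u\in A\},\qquad B_i=\{u\in U\mid y_i=u_i,\ y_{-i}<u_{-i}\}.$$

The procedure UpdateLUB$(U,y)$ removes $A$ from $U$. For each $i\in[m]$, it then adds the points of $P_i$ that are not below another point of $P_i\cup B_i$. The procedure UpdateLLB is obtained by reversing all inequalities. The following description is essentially due to [7]. We include a proof that covers warm starts.

**Lemma 3.1** *If $U$ is finite and stable, then* UpdateLUB$(U,y)$ *returns the maximal elements of $\{v\in U-\mathbb R^m_+\mid y\not<v\}$. The symmetric statement holds for* UpdateLLB.

*Proof.* The set in question is $C-\mathbb R^m_+$ with $C=(U\setminus A)\cup P_1\cup\dots\cup P_m$. Each point of $C$ is below a point of $U$, so by stability the points of $U\setminus A$ are maximal in $C$. Now let $p\in P_i$ and $p\le v\in C$. Then $y_{-i}<v_{-i}$ and $y_i\le v_i$, and $y\not<v$ forces $y_i=v_i$. Hence $v\in P_i\cup B_i$. Since $P_i\cup B_i\subseteq C$, the procedure keeps exactly those points of $P_i$ that are maximal in $C$. □

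For $l<u$, update points are obtained from the Pascoletti–Serafini problem [11]

$$\min_{x,t}\ t\quad\text{s.t.}\quad f(x)\le l+t(u-l),\quad x\in S,\ t\in\mathbb R. \tag{SUP(l,u)}$$

It has an optimal solution by compactness. Since $u-l>0$, we have the following optimality test.

**(O)** A number $\bar t$ is the optimal value if and only if some point of $f(S)$ is below $l+\bar t(u-l)$ and none is strictly below it.

Let $U_\varepsilon(l):=\{u\in U\mid s(l,u)>\varepsilon\}$ for the current set $U$. We call $l$ *active* if this set is nonempty.

**Algorithm 1** AdEnA [5, Algorithm 3]

1. Set $L=L'$ and $U=U'$.
2. **while** $w(\mathcal A(L,U))>\varepsilon$ **do**
3. &emsp;**for** each $l$ that belongs to $L$ at the start of this iteration **do**
4. &emsp;&emsp;**if** $l$ is active **then**
5. &emsp;&emsp;&emsp;select $u\in U_\varepsilon(l)$ with maximal $s(l,u)$;
6. &emsp;&emsp;&emsp;compute an optimal solution $(\bar x,\bar t)$ of (SUP$(l,u)$), and set $\bar y=f(\bar x)$, $\hat y=l+\bar t(u-l)$;
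7. &emsp;&emsp;&emsp;set $L=$ UpdateLLB$(L,\hat y)$ and $U=$ UpdateLUB$(U,\bar y)$.

As in [5], an *iteration* is one pass of the while loop. Line 3 states how we read the loop over $L$ in [5]: it runs over a fixed copy of $L$, as in [2]. A lower bound is therefore visited even if an earlier update in the same iteration has removed it.

The order of the visits, the breaking of ties in line 5 and the choice of $\bar x$ are arbitrary. A *run* is an execution with any such choices. We denote by $L^k$, $U^k$ and $w_k$ the bound sets and the width after $k$ iterations, and by $K$ the total number of iterations.

By Lemma 3.1, at any time $L$ consists of the minimal elements of $G$ and $U$ of the maximal elements of $H$, where

$$\begin{aligned}G&:=L+\mathbb R^m_+=\{y\in L'+\mathbb R^m_+\mid y\not<\hat y\text{ for all }\hat y\text{ computed so far}\},\\ H&:=U-\mathbb R^m_+=\{v\in U'-\mathbb R^m_+\mid \bar y\not<v\text{ for all }\bar y\text{ computed so far}\}.\end{aligned} \tag{3.1}$$

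The sets $G$ and $H$ can only shrink, so an inactive lower bound stays inactive. By (O) and the definition of $\mathcal N$, both sets always contain $\mathcal N$. This remains true for any choice of $u>l$ in line 5. Finally, each component of a lower (upper) bound is the corresponding component of a point of $L'$ (of $U'$) or of some $\hat y$ (some $\bar y$).

## 4 Improved iteration bound

Instead of measuring the whole enclosure, we take a box that is still too wide and trace its lower bound back to the start. Large step sizes $\bar t$ move this lower bound by a large amount. Small step sizes exclude the shape of the selected box from all later iterations.

**Lemma 4.1** *Let line 5 select an arbitrary element of $U_\varepsilon(l)$, and let $w_k>\varepsilon$. Choose $l^k\in L^k$ and $u^k\in U^k$ with $s(l^k,u^k)=w_k$. Then there are $l^j\in L^j$ with $l^0\le\dots\le l^k$ such that, for $j<k$, the bound $l^j$ is active when it is visited in iteration $j+1$.*

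*Let $u^j$ be the upper bound selected at that visit and $t_j$ the optimal value of* (SUP$(l^j,u^j)$). *Put $d^j:=u^j-l^j$ for $j\le k$. Then the following hold.*

*(i) For $j\le k$ we have $\varepsilon e<d^j\le u^j-l^0\le\Delta e$.*

*(ii) For $j<k$ there is $i\in[m]$ with $l^{j+1}_i\ge l^j_i+t_jd^j_i$.*

*(iii) For $j<h\le k$ we have $t_jd^j\not<d^h$. In particular, $t_j>0$.*

*(iv) For $j<h\le k$, the point $u^h$ is below an element of the set $U_\varepsilon(l^j)$ from which $u^j$ was selected.*

*Proof.* Since $G$ shrinks, we can successively choose $l^j\in L^j$ below $l^{j+1}$. Since $H$ shrinks, it contains $u^k$ when $l^j$ is visited. As $u^k>l^j+\varepsilon e$, the bound $l^j$ is active at that time.

Each $u^j$ is below some $u'\in U'$. Then $s(l^0,u')>\varepsilon$ and hence $u'-l^0\le\Delta e$, which gives (i).

For $j<k$ let $\bar y^j\le\hat y^j=l^j+t_jd^j$ be the update points obtained at the visit of $l^j$. By (3.1) we have $l^{j+1}\not<\hat y^j$, which is (ii).

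Let $j<h\le k$. The point $u^h$ belongs to $U$ at the end of iteration $j+1$ or later, so $\bar y^j\not<u^h$. If $t_jd^j<d^h$, then $\bar y^j\le l^j+t_jd^j<l^h+d^h=u^h$, a contradiction. This proves (iii). Moreover, $u^h$ lies in $H$ when $l^j$ is visited, and $u^h>l^j+\varepsilon e$. This proves (iv). □

The selection rule of AdEnA limits the sum of the step sizes.

**Lemma 4.2** *In the situation of Lemma 4.1, let line 5 maximize $s(l,u)$. Let $\varepsilon\le\delta<w_k$ and $r:=\Delta/\delta$. Then $d^j\in(\delta,\Delta]^m$ for all $j\le k$, and*
$$\sum_{j=0}^{k-1}t_j\le(m-1)(r-1)+\ln r.$$

*Proof.* The vectors $a^j:=(u^k-l^j)/\delta$ lie in $(1,r]^m$ and satisfy $a^0\ge\dots\ge a^k$. Let $\mu_j$ be the smallest component of $a^j$, and let $\sigma_j$ be the sum of its $m-1$ largest components. Both are nonincreasing in $j$. By Lemma 4.1 (iv) and the selection rule,

$$s(l^j,u^j)\ge s(l^j,u^k)=\delta\mu_j>\delta.$$

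Together with Lemma 4.1 (i), this gives the first claim. Together with Lemma 4.1 (ii), it gives for $j<k$

$$t_j\mu_j\le\sum_{i=1}^m(a^j_i-a^{j+1}_i)=(\sigma_j-\sigma_{j+1})+(\mu_j-\mu_{j+1}).$$

We divide by $\mu_j\ge1$ and use $1-\xi\le-\ln\xi$ for $\xi>0$ to obtain

$$t_j\le(\sigma_j-\sigma_{j+1})+(\ln\mu_j-\ln\mu_{j+1}).$$

Summing over $j$ completes the proof, because $\sigma_0-\sigma_k\le(m-1)(r-1)$ and $\mu_0/\mu_k\le r$. □

It remains to show that few step sizes are small. For this we use a geometric grid. Such grids are applied to objective vectors in [10], whereas we apply one to the vectors of edge lengths.

**Theorem 4.3** *Let Assumption 2.2 hold and consider any run of Algorithm 1. If $w_k>\delta\ge\varepsilon$ and $r=\Delta/\delta$, then for every integer $q\ge1$*

$$k+1\le q^m+r^{1/q}\big((m-1)(r-1)+\ln r\big). \tag{4.1}$$

*In particular, the run terminates after*
$$K\le\min_{q\ge1}\Big(q^m+R^{1/q}\big((m-1)(R-1)+\ln R\big)\Big)$$
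*iterations.*

*Proof.* Put $\rho:=r^{1/q}$ and divide $(\delta,\Delta]$ into the intervals $(\delta\rho^{a-1},\delta\rho^a]$, $a\in[q]$. Their products partition $(\delta,\Delta]^m$ into $q^m$ cells. By Lemma 4.2, each of the vectors $d^0,\dots,d^k$ lies in one of them.

If $j<h$ and $d^j$, $d^h$ lie in the same cell, then $d^j/\rho<d^h$. Lemma 4.1 (iii) then implies $t_j>1/\rho$. At most $q^m$ indices are the last ones in their cell. Hence at least $k+1-q^m$ indices $j<k$ satisfy $t_j>1/\rho$. As all $t_j$ are positive,

$$k+1-q^m\le\rho\sum_{j=0}^{k-1}t_j,$$

and Lemma 4.2 yields (4.1). Iteration $k+1$ is executed only if $w_k>\varepsilon$, so the choice $\delta=\varepsilon$ gives the bound on $K$. □

**Corollary 4.4** *Under Assumption 2.2, every run of Algorithm 1 has the following properties.*

*(i) We have $K\le mR^2$. If $w_k>\varepsilon$, then $w_k\le\Delta\sqrt{m/(k+1)}$.*

*(ii) For fixed $m$ and $R\to\infty$,*
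$$K\le(m-1)R+O\big((R\ln R)^{m/(m+1)}\big).$$
*If $w_k>\varepsilon$, then $w_k\le(m-1+o(1))\Delta/k$ as $k\to\infty$. For fixed $m$, both error terms are uniform over all instances and runs.*

*Proof.* By continuity, (4.1) also holds for $r=\Delta/w_k\ge1$ whenever $w_k>\varepsilon$. For $q=1$, its right-hand side is at most $1+mr(r-1)\le mr^2$. This proves (i).

For large $r$ choose $q=\lceil(r\ln r)^{1/(m+1)}\rceil$. Then $r^{1/q}=1+O((\ln r)/q)$, so the right-hand side of (4.1) is $(m-1)r+O((r\ln r)^{m/(m+1)})$. We apply this with $r=R$ and with $r=\Delta/w_k$. The latter is at least $\sqrt{k/m}$ by (i), and (ii) follows. □

Since $B$ contains a box of volume at least $\varepsilon^{m-1}\Delta$, the right-hand side of (1.1) is never smaller than $2^mR$. For fixed $m$ and large $R$, Theorem 4.3 thus improves (1.1) for every initial enclosure.

**Example 4.5** Let $m=3$, $B=[0,1]^3$ and $\varepsilon=10^{-3}$. Then (1.1) gives $K\le8\cdot10^9$, while Theorem 4.3 with $q=10$ gives $K\le5000$.

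## 5 Worst-case instances

In all instances constructed in this section, $S\subseteq\mathbb R^m$ is finite and $f$ is the identity. The instances depend on $R$. Since Algorithm 1 is invariant under translations and under a common scaling of the data and $\varepsilon$, we may normalize $\varepsilon$ as we like. We call a feasible point *found* once it has occurred as $\bar y$.

We first show that the constant $m-1$ is optimal.

**Theorem 5.1** *For every $m\ge2$ and $R>1$ there is an instance satisfying Assumption 2.2 with $\Delta/\varepsilon=R$ on which every run of Algorithm 1 has*
$$K=(m-1)(\lceil R\rceil-2)+1.$$

*Proof.* Let $N:=\lceil R\rceil-1$ and $\varepsilon:=N/R\in[\tfrac12,1)$. Let $I:=\{0,\dots,N-1\}^{m-1}$, and write $|a|$ for the sum of the components of $a\in I$. Choose $\eta>0$ so small that $\gamma_a:=1-(|a|+1)\eta>\varepsilon$ for all $a\in I$. Define

$$p^a:=(a+\tfrac14e,\ \gamma_a),\qquad v^a:=(a+\tfrac12e,\ \gamma_a+\tfrac\eta2),\qquad u^a:=(a+e,\ \gamma_a),$$

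and set $S:=\{p^a\mid a\in I\}$, $L':=\{0\}$ and $U':=\{u^a,v^a\mid a\in I\}$.

None of these points with index $a$ is below one with index $b\ne a$. Indeed, the first $m-1$ components would give $a\le b$, and the last one would give $|b|\le|a|$. As $u^a$ and $v^a$ are incomparable, $U'$ is stable. Further, $0<p^a<v^a$ and $s(0,u^a)>\varepsilon$. Hence Assumption 2.2 holds and $\Delta=N$.

The only feasible point below $u^a$ is $p^a$, and it is not strictly below $u^a$. Thus $u^a$ is never removed from $U$, and by (O) each subproblem with upper bound $u^a$ returns $\hat y=u^a$.

Next we show that a visit of $l=(a,0)$ with $a\in I$ always selects $u^a$. We have $s(l,u^a)=\gamma_a>\varepsilon$. Suppose that $u\in U$ satisfies $s(l,u)\ge\gamma_a$, and choose $u'\in U'$ above $u$. Then $p^a\le u'$, so $u'$ has index $a$. Since $s(l,v^a)\le\frac12<\gamma_a$, we get $u'=u^a$. Stability of $U$ gives $u=u^a$.

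We claim that the points $\hat y$ of the first $k$ iterations are exactly the $u^a$ with $|a|<k$. Assume this for some $k\ge0$. A lower bound in $L^k$ with positive last component has last component greater than $\frac12$, so it is inactive. The other lower bounds have the form $(b,0)$ with $b\in\{0,\dots,N\}^{m-1}$, and they are inactive unless $b\in I$. For $b\in I$, (3.1) shows that $(b,0)\in G$ if and only if $|b|\ge k$. The active elements of $L^k$ are therefore exactly the $(b,0)$ with $b\in I$ and $|b|=k$. Their visits produce the points $u^b$, which proves the claim for $k+1$.

Such points $b$ exist if and only if $k\le(m-1)(N-1)$. Hence $K=(m-1)(N-1)+1$. □

Here the warm start supplies a fine staircase of upper bounds, along which AdEnA advances one step per iteration. For $m\ge3$, the algorithm can be made to build such a staircase itself.

**Lemma 5.2** *Let $m\ge3$, $\varepsilon=1$, $32<Y\le X\le2Y$ and $Z=(X,Y,2,\dots,2)$. There is a finite set $F\subseteq(0,Z)$ such that, for $S=F$, every run of Algorithm 1 from the box $[0,Z]$ has $K>Y/8$.*

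*Proof.* We first treat $m=3$.

*Construction.* Choose $N=2^\nu$ with $4N<Y\le8N$, so that $\nu\ge3$, and put $\tau:=1-2/Y$. Since $Y-2>4\nu$, we have $1/\tau<1+1/(2\nu)$. Thus we can choose numbers

$$\gamma_0=2>1+\frac1{2\nu}\ge\gamma_1>\gamma_2>\dots>\gamma_{N-2}=\frac1\tau>1.$$

For $0\le k\le\nu$, a *pair of depth $k$* is a pair $(a,b)=(i2^{\nu-k},(i+1)2^{\nu-k})$ with an integer $0\le i<2^k$. Let $(\alpha_0,\beta_0)=(0,Y)$ and $(\alpha_N,\beta_N)=(X,0)$. For each pair $(a,b)\ne(N-2,N)$ of depth less than $\nu$, with midpoint $j=(a+b)/2$, define recursively

$$\alpha_j:=\alpha_a+\frac{\gamma_j}2(\alpha_b-\alpha_a),\qquad\beta_j:=\beta_b+\frac{\gamma_j}2(\beta_a-\beta_b). \tag{5.1}$$

The sequence $\alpha_0,\dots,\alpha_{N-2},\alpha_N$ increases, and $\beta_0,\dots,\beta_{N-2},\beta_N$ decreases. Both $\gamma_j/2$ and $1-\gamma_j/2$ are at least $\frac12(1-\frac1{2\nu})$. Hence consecutive terms of either sequence differ by at least

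$$Y2^{-\nu}\Big(1-\frac1{2\nu}\Big)^\nu\ge\frac Y{2N}>2. \tag{5.2}$$

Since $\gamma_j/2>\frac12$, we also have $X-\alpha_{N-2}\le2X/N\le Y/2$. Consequently,
$$\alpha^*:=\alpha_{N-2}+\tau(X-\alpha_{N-2})\in[X-1,X).$$

Put $\hat p^j:=(\alpha_j,\beta_j,\gamma_j)$ for $j\in[N-2]$. Let $F$ consist of

$$p^j:=\hat p^j\quad(j\in[N-3]),\qquad p^{N-2}:=(\alpha_{N-2},1,\gamma_{N-2}),\qquad p^*:=(\alpha^*,Y-2,1).$$

The only feasible point below $\hat p^j$ is $p^j$, and it is not strictly below $\hat p^j$. The only feasible point below $p^*$ is $p^*$ itself. All points $\hat y$ occurring in the run will have third component at least $1$. Therefore only lower bounds with third component $0$ can be active.

*The first $\nu$ iterations.* We show by induction over the visits that iteration $k+1\le\nu$ solves one subproblem for each pair of depth $k$. A pair other than $(N-2,N)$, with midpoint $j$, yields $\hat y=\hat p^j$ and $\bar y=p^j$. The pair $(N-2,N)$ yields $\hat y=\bar y=p^*$.

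By the induction hypothesis and (3.1), the elements of $L^k$ with third component $0$ are the points $l=(\alpha_a,\beta_b,0)$ for the pairs $(a,b)$ of depth $k$. Consider the visit of one of them.

First let $(a,b)\ne(N-2,N)$, and put $u:=(\alpha_b,\beta_a,2)$. We have $p^j<u$ only if $a<j<b$, and $p^*<u$ only if $(a,b)=(0,N)$. In both cases the point has not been found yet, so $u\in H$. By (5.2), $s(l,u)=2$.

Every $v\in H$ with $s(l,v)\ge2$ is below $u$. Indeed, $v_3=2$, so $v_1>\alpha_b$ would give $b<N$ and $p^b<v$, while $v_2>\beta_a$ would give $a>0$ and $p^a<v$. Thus $u$ belongs to $U$ and is the unique choice in line 5. By (5.1), the midpoint $j$ satisfies $l+\frac{\gamma_j}2(u-l)=\hat p^j$. Now (O) gives the claim.

Second, let $(a,b)=(N-2,N)$, so that $l=(\alpha_{N-2},0,0)$. The point $u:=(X,Y,\gamma_{N-2})$ lies in $H$ because $p^*$ has not been found, and $s(l,u)>1$. As $p^{N-2}$ has been found, every $v\in H$ with $s(l,v)>1$ has $v_3\le\gamma_{N-2}$ and is below $u$. Thus $u$ is selected. Since $l+\tau(u-l)=p^*$, the claim follows from (O).

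*The later iterations.* All feasible points have now been found, so $U$ no longer changes. The first two components of $p^*$ exceed those of every $\hat p^j$. Hence the elements of $L^\nu$ with third component $0$ are $(0,Y-2,0)$ and $(\alpha^*,0,0)$. The second is inactive because $X-\alpha^*\le1$.

Let $0\le j\le N-3$, and assume that $l=(\alpha_j,Y-2,0)$ belongs to $L^{\nu+j}$ and all other elements of this set are inactive. Put $u:=(\alpha_{j+1},Y,\gamma_j)$. No feasible point is strictly below $u$, so $u\in H$. By (5.2), $s(l,u)=\gamma_j>1$. Thus iteration $\nu+j+1$ takes place.

Let $v\in H$ satisfy $s(l,v)\ge\gamma_j$. Then $v_1>\alpha_j$, $v_2>Y-2$ and $v_3>\gamma_{j+1}$. From $p^{j+1}\not<v$ we get $v_1\le\alpha_{j+1}$. From $p^j\not<v$, or from $v\le Z$ if $j=0$, we get $v_3\le\gamma_j$. Hence $v\le u$, and $u$ is selected. As $p^{j+1}\le u$, (O) gives $\hat y=u$.

After this update, the lower bounds with third component $0$ are $(0,Y,0)$, $(\alpha_{j+1},Y-2,0)$ and $(\alpha^*,0,0)$. The first and the last are inactive. By induction,
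$$K\ge\nu+N-2>N\ge Y/8.$$

*More than three objectives.* Append $m-3$ components equal to $1$ to each point of $F$. All optimal values above exceed $\frac12$. By induction over the visits, we have $\bar y_i=1$ and $\hat y_i=2\bar t>1$ for $i>3$. Indeed, as long as this holds, $s(l,u)>1$ is possible for $l\in L$ and $u\in U$ only if $l_i=0$ and $u_i=2$ for all $i>3$. By (3.1), the bounds of this form are those of the three-dimensional run with these components appended. The additional constraints $1\le2t$ do not affect the subproblems. Hence the number of iterations is unchanged. □

**Theorem 5.3** *Let $m\ge3$ and $\varepsilon>0$.*

*(i) For $R>32$ there is an instance with a cold start from $[0,R\varepsilon]^2\times[0,2\varepsilon]^{m-2}$ on which every run of Algorithm 1 has $K>R/8$.*

*(ii) For $R>126$ there is an instance with a cold start from the cube $[0,R\varepsilon]^m$ on which every run that visits the lower bounds in increasing lexicographic order has $K>R/32$.*

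*Proof.* Let $\varepsilon=1$. Part (i) is Lemma 5.2 with $X=Y=R$.

For (ii), put $\theta:=1/R$, $c:=R/2+1$, $z^*:=ce^1$ and $Z^*:=(R,c/2,2,\dots,2)$. The first two edges of $[z^*,Z^*]$ have lengths $X=R/2-1$ and $Y=R/4+1/2$. Lemma 5.2 applies to them and provides a set $F$. Let $S$ consist of $\{z^*\}+F$ and the points

$$g^1:=(c,c/2,1,\dots,1),\qquad g^2:=\theta e+(c-\theta)e^2,\qquad g^i:=\theta e+(2-\theta)e^i\quad(3\le i\le m).$$

Only upper bounds $u>e$ can be selected. The optimal values below follow from (O).

The first iteration gives $\hat y=2e$ and finds some $g^i$ with $i\ge3$. The second iteration visits $2e^m,\dots,2e^1$ in this order.

Suppose that the points found so far are the $g^j$ with $j\in J\subseteq\{3,\dots,m\}$, where $J\neq\emptyset$. Then the only upper bound $u>e$ has $u_j=2$ for $j\in J$ and $u_j=R$ otherwise. Consider the visit of $2e^i$ with $i\ge3$. If $i\in J$, this bound is inactive. Otherwise $\bar t=\theta/2$ and $g^i$ is found: the corresponding point $\hat y$ has $\hat y_i>2$, $\hat y_j=\theta$ for $j\in J$, and all other components equal to $\frac12$.

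The visit of $2e^2$ therefore selects $(R,R,2,\dots,2)$. It gives $\bar t=\frac12$, $\hat y=(c-1,c,1,\dots,1)$ and $\bar y=g^2$. The visit of $2e^1$ then selects $(R,c,2,\dots,2)$ and gives $\bar t=\frac12$ and $\hat y=\bar y=g^1$.

Now consider
$$T:=\{(y,v)\in G\times H\mid s(y,v)>1\}.$$
After the second iteration, we have $z^*\in G$ and $Z^*\in H$. Conversely, let $(y,v)\in T$. Then $e<v\le(R,c,2,\dots,2)$, so $y_2<c$ and $y_i<1$ for $i\ge3$. From $y\not<(c-1,c,1,\dots,1)$ we get $y_1\ge c-1$, and hence $v_1>c$. Then $g^1\not<v$ gives $v_2\le c/2$, and $y\not<g^1$ gives $y_1\ge c$. Thus $z^*\le y$ and $v\le Z^*$. This shows that $T$ is the same as for a cold start from $[z^*,Z^*]$.

The pairs $(l,u)\in L\times U$ with $s(l,u)>1$ are the pairs in $T$ whose boxes are maximal under inclusion. An update deletes from $T$ exactly the pairs with $y<\hat y$ or $\bar y<v$. Hence the rest of the run depends on the current bounds only through $T$.

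No $g^i$ is strictly below $Z^*$, so by (O) these points change none of the optimal values in the proof of Lemma 5.2. They cannot be returned in the first $\nu$ iterations of that proof, where $\hat y<Z^*$. Afterwards all feasible points have been found, and the choice of $\bar y$ has no effect. The run therefore continues as in Lemma 5.2, and $K>Y/8>R/32$. □

For two objectives a cold start behaves differently. We include this case to complete the classification. It rests on an area argument of the kind used for box algorithms in [6].

**Proposition 5.4** *For $m=2$ and a cold start, every run of Algorithm 1 has $K\le\lceil\log_2R\rceil$. For every $R>1$ this bound is attained.*

*Proof.* At any time, each $l\in L$ is strictly below at most one $u\in U$. To see this, suppose that $l<u$ and $l<u'$ with $u_1<u'_1$. Then $u_1=\bar y_1$ for an earlier update point $\bar y$, and $\bar y\not<u'$ gives $\bar y_2\ge u'_2$. Thus $l<\bar y\le\hat y$ for the corresponding point $\hat y$, contradicting (3.1). Symmetrically, each $u\in U$ is strictly above at most one $l\in L$.

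In a cold start, every upper bound is above a point of $f(S)$. Hence each subproblem has $\hat y\le u$, and its update removes no lower bound other than the visited one. So every lower bound is still in $L$ when it is visited, and $U_\varepsilon(l)$ has at most one element.

In Lemma 4.1, part (iv) now gives $u^{j+1}\le u^j$. Let $i$ be the index from part (ii), and let $i'$ be the other index. Then $d^{j+1}_i\le(1-t_j)d^j_i$. Moreover, $u^{j+1}_i>\hat y^j_i$ and $\hat y^j\not<u^{j+1}$, so $d^{j+1}_{i'}\le t_jd^j_{i'}$. The area of the box thus shrinks by a factor of at least $4$ in each step. Hence $w_k>\varepsilon$ implies $\varepsilon^2<4^{-k}\Delta^2$, which gives the bound.

For equality, take $B=[0,\Delta]^2$, $N=2^{\lceil\log_2R\rceil}$ and $S=\{\frac\Delta N(j,N-j)\mid j\in[N-1]\}$. After $k$ iterations, the boxes with nonempty interior are $2^k$ squares with edge length $2^{-k}\Delta$. □

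## 6 Modified search directions

In the slow runs of Section 5, AdEnA prefers a short box to a much longer one because it is slightly thicker. Replacing the selection criterion removes this effect.

**Theorem 6.1** *Let Assumption 2.2 hold, and let line 5 of Algorithm 1 select $u\in U_\varepsilon(l)$ with maximal $\operatorname{vol}([l,u])$. Then every run returns an enclosure of width at most $\varepsilon$ after*
$$K\le\lceil m\log_2R\rceil^m$$
*iterations.*

*Proof.* Let $w_k>\varepsilon$ and apply Lemma 4.1. Put $q:=\lceil m\log_2R\rceil$ and $\rho:=R^{1/q}$, so that $\rho^m\le2$. Partition $(\varepsilon,\Delta]^m$ into $q^m$ cells as in the proof of Theorem 4.3.

Suppose that $d^j$ and $d^h$ with $j<h$ lie in the same cell. As before, $d^h>d^j/\rho$ and $t_j>1/\rho$. The vector $u^h-l^j=d^h+(l^h-l^j)$ then exceeds $d^j/\rho$ in every component. By Lemma 4.1 (ii), it exceeds $2d^j/\rho$ in at least one. Hence

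$$\operatorname{vol}([l^j,u^h])>2\rho^{-m}\operatorname{vol}([l^j,u^j])\ge\operatorname{vol}([l^j,u^j]).$$

By Lemma 4.1 (iv), this contradicts the choice of $u^j$. So each cell is used at most once, and $k+1\le q^m$. □

If the search direction need not point to an element of $U$, the additive volume decrease of [5, Theorem 5.2] can be replaced by a multiplicative one for each lower bound. The idea is analogous to the method of centers of gravity [8, 9] and to the centerpoint theorem [12].

For an active lower bound $l$, let $W:=\mathcal A(\{l\},U)$. This set has positive volume, so there is a point $c>l$ with

$$\operatorname{vol}(\{y\in W\mid y_i\le c_i\})=\frac{\operatorname{vol}(W)}{m+1}\qquad\text{for all }i\in[m]. \tag{6.1}$$

The left-hand side is continuous and piecewise linear in $c_i$, with breakpoints among $l_i$ and the $u_i$, $u\in U$. Computing $c$ thus requires volumes of unions of boxes, but no access to (MOP).

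**Theorem 6.2** *Let Assumption 2.2 hold, and replace line 5 of Algorithm 1 by $u:=c$ with $c$ from (6.1). Let $V_k$ be the largest value of $\operatorname{vol}(\mathcal A(\{l\},U^k))$ over the active $l\in L^k$, with $V_k=0$ if there are none. Then every iteration satisfies*
$$V_{k+1}\le\frac m{m+1}V_k,$$
*and every run returns an enclosure of width at most $\varepsilon$ after*
$$K\le\Big\lceil(m+1)\ln\frac{\operatorname{vol}(B)}{\varepsilon^m}\Big\rceil$$
*iterations.*

*Proof.* Let $l'\in L^{k+1}$ be active, and choose $l\in L^k$ below $l'$. Then $l$ is active throughout iteration $k+1$. Let $W$, $c$, $\bar t$, $\hat y$ and $\bar y$ belong to its visit. The set $W':=\mathcal A(\{l'\},U^{k+1})$ is contained in $W$, and $\operatorname{vol}(W)\le V_k$.

If $\bar t\ge1$, then $\hat y\ge c$. Since $l'\not<\hat y$, there is an index $i$ with $l'_i\ge c_i$, and so
$$W'\subseteq\{y\in W\mid y_i\ge c_i\}.$$
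If $\bar t<1$, then $\bar y\le c$, and (3.1) gives
$$W'\subseteq\bigcup_{i\in[m]}\{y\in W\mid y_i\le c_i\}.$$
In both cases, (6.1) yields $\operatorname{vol}(W')\le\frac m{m+1}\operatorname{vol}(W)$. This proves the first claim.

If $w_k>\varepsilon$, then $\varepsilon^m<V_k\le\exp(-k/(m+1))\operatorname{vol}(B)$. This gives the bound on $K$. □

For the data of Example 4.5, Theorem 6.2 gives $K\le83$. For the same $m$ and $R$, the unmodified algorithm needs $1997$ iterations on the instance of Theorem 5.1.

The proofs of Theorems 4.3, 5.1, 6.1 and 6.2 remain valid if lines 4 and 5 use the set $U$ from the start of the iteration. In that version the subproblems of an iteration are independent of each other, and $K$ is the number of rounds in a parallel execution.

## 7 Conclusions

For fixed $m$ and arbitrary warm starts, the worst-case number of iterations of AdEnA is $(m-1+o(1))\Delta/\varepsilon$ as $\Delta/\varepsilon\to\infty$. This replaces the order $\varepsilon^{-m}$ obtained from [5, Theorem 5.2]. For $m\ge3$, the linear order already occurs with a single initial box, so no logarithmic bound like that of BAMOP holds for AdEnA. Solving only one subproblem per lower bound is not the cause, since other search directions give polylogarithmic and logarithmic bounds.

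We have not determined the optimal constant for cold starts with $m\ge3$. We also do not know whether the bound $mR^2$ can be lowered to $O(mR)$ uniformly in $m$. The two modifications have not been tested numerically. The first adds essentially no cost per visit, whereas the volume computations of the second may be expensive for many objectives.
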